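\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J^{(N)}_{soc}}
\DeclareMathOperator{\diag}{diag}

\title[Population size in LQG social optima]
{Population-Size Dependence of Indefinite LQG Mean-Field Social Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $N$ cooperating agents with linear dynamics and an indefinite quadratic cost on $[0,1]$. Each agent has one scalar Brownian motion, and the control and the state-average enter the diffusion. The coefficients are constant, rational and independent of $N$. We classify the possible dependence of convexity on $N$. Two sets arise as the population sizes with a uniformly convex social cost (the modulus may depend on $N$) and those with a nonconvex social cost if and only if they are disjoint and recursively enumerable. Next, for every computable sequence of positive integers $b_N$, we construct a team, uniformly convex for each $N$, in which the best controls adapted to the agents' own noises lose $(1+o(1))b_N+O(1)$ against the centralized optimum. Hence no algorithm decides from the coefficients whether the social cost is convex for all large $N$, or whether such decentralized controls can be asymptotically socially optimal. The examples have large dimension and a degenerate limiting Riccati equation. They are obtained by embedding polynomial differential equations driven by $1/N$ into the Riccati equation of a team.
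\end{abstract}

\maketitle

\section{Introduction}

Let $W_1,\dots,W_N$ be independent scalar Brownian motions on a complete probability space. We consider $N$ agents with states $x_i\in\mathbb R^n$ and controls $u_i\in\mathbb R^m$, governed on $[0,1]$ by
\begin{equation}\label{state}
\left\{\begin{aligned}
&dx_i=(Ax_i+Bu_i+Fx^{(N)})dt+(Cx_i+Du_i+\tilde Fx^{(N)})dW_i,\\
&x_i(0)=\xi,
\end{aligned}\right.
\end{equation}
where $x^{(N)}=\frac1N\sum_ix_i$. Their common objective is the social cost
\begin{equation}\label{cost}
\begin{aligned}
\J(u;\xi)=\sum_{i=1}^N\E\Big\{&\int_0^1\big(\|x_i-\Gamma x^{(N)}\|_Q^2+\|u_i\|_R^2\big)dt\\
&+\|x_i(1)-\bar\Gamma x^{(N)}(1)\|_G^2\Big\}.
\end{aligned}
\end{equation}
This is the model of Qiu, Huang and Xie \cite{QHX}, with constant coefficients, no offsets, and the factor $\frac12$ dropped. Two of its features matter here.
\begin{itemize}
\item The noise is multiplicative and the weights may be indefinite. As in the single-agent theory \cite{CLZ,ACMZ,Du,SLY}, convexity cannot be read from the signs of $Q$, $R$ and $G$.
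\item One finite list of matrices defines a control problem for every $N$. Mean-field theory aims to describe the whole sequence through equations whose size does not depend on $N$.
\end{itemize}

Two questions are asked of such a model. For which $N$ is the social cost convex, and how much is lost by decentralization? Asymptotic social optimality for definite weights goes back to \cite{HCM}. In \cite[Section 3]{QHX}, sufficient conditions for convexity are given which do not involve $N$, and the case of a negative control weight is singled out as difficult. A loss of order $N^{-1/2}$ per agent is then derived from uniform convexity and a solvable consistency system. See also \cite{WZ}. For control-dependent diffusions, Huang and Yang \cite{HY} characterize solvability \emph{with bounds uniform in $N$} by two limiting Riccati equations, and obtain a bounded total loss in that case. Jackson and Lacker \cite{JL} obtain the same order for convex nonlinear problems with decoupled dynamics.

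These results give conditions under which the sequence of problems is well behaved. They leave open whether convexity for all large $N$ has a complete criterion, and what the loss can be when each $N$-agent problem is uniformly convex but nothing more is assumed. We answer both questions. The difficulties are as follows.
\begin{enumerate}
\item A Riccati flow preserves order, and its right-hand side is concave and bounded above by an affine map. It cannot directly follow an arbitrary equation whose solutions explode. We let it follow bounded rational functions of the solution, so that explosion becomes degeneracy of the effective control weight.
\item With one Brownian motion per agent, the diffusion reads the Riccati matrix through a single congruence. We need many separate copies of its entries, and produce them by a chain of Lyapunov equations.
\item In our teams $N$ enters the Riccati equation only as the weight $1/N$ in a convex combination. It cannot be placed in the initial condition.
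\item The decentralized optimum is not governed by the same Riccati equation, and has to be estimated without solving it.
\end{enumerate}

Our main results, all for constant rational coefficients, are the following.
\begin{itemize}
\item The sets of $N$ for which $\J$ is uniformly convex and for which it is nonconvex form a pair of disjoint recursively enumerable sets, and every such pair occurs (Theorem \ref{main1}). The examples are coupled only through $\tilde F$. They can be chosen with $Q>0$, $G>0$ and $R<0$ (Proposition \ref{normal}).
\item Among teams that are uniformly convex for each $N$, the least total loss of controls adapted to the agents' own noises can be $(1+o(1))b_N+O(1)$ for any computable sequence of positive integers $b_N$ (Theorem \ref{main2}).
\item Convexity for all large $N$ is undecidable. So is asymptotic social optimality of such controls, even when uniform convexity for each $N$ is known (Corollaries \ref{cor1} and \ref{cor2}).
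\end{itemize}
The modulus of convexity is allowed to depend on $N$ throughout, and the dimensions $n,m$ of the examples are very large. Remark \ref{limit} explains the relation to the positive results above.

Several ideas come from elsewhere. We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}. The passage from integer equations to functions of one real variable follows Richardson \cite{Ri}, and the removal of $\pi$ from such arguments is due to Laczkovich \cite{La}. Undecidable existence questions for polynomial differential equations appear in \cite{Ad,GBC}. Placing arbitrary dynamics on an invariant set of a monotone system goes back to Smale \cite{Sm}. Undecidability in control is surveyed in \cite{BT}, and an undecidable large-size limit in quantum spin systems was found in \cite{CPW}. The embedding of Section 4, which carries the population size into these arguments, is the main new step.

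Section 2 states the problems. Section 3 treats convexity for a given $N$, and Section 4 proves the embedding. Sections 5 and 6 prove the two main theorems. Section 7 lists examples and Section 8 concludes. Two proofs are placed in the appendices.

\section{Problem Formulation}

\emph{Notation}: $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. For a symmetric matrix $S$ of any sign, $\|x\|_S^2=x^TSx$. A matrix is rational if its entries are rational numbers. The variable $s=1-t$ is the time to go, and a prime denotes $d/ds$. A function of $s$ under an integral in $t$ is evaluated at $1-t$.

Let $\mathbb F$ and $\mathbb F^i$ be the augmented filtrations of $(W_1,\dots,W_N)$ and of $W_i$. As in \cite{QHX}, the centralized and decentralized control sets are
\[
\mathcal U_c=L^2_{\mathbb F}(0,1;\mathbb R^m)^N,\qquad
\mathcal U_d=\prod_{i=1}^NL^2_{\mathbb F^i}(0,1;\mathbb R^m),
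\]
with norm $\|u\|^2=\sum_i\E\int_0^1|u_i|^2dt$. We use two assumptions.

\smallskip
\noindent\textbf{(A1)} All coefficients of \eqref{state}--\eqref{cost}, including $\xi$, are constant, rational and independent of $N$. The matrices $Q,R,G$ are symmetric.

\smallskip
\noindent\textbf{(A2)} $B=0$ and $F=\Gamma=\bar\Gamma=0$.

\smallskip
A \emph{team} is a list of coefficients satisfying (A1). All teams that we construct also satisfy (A2).

\begin{problem}\label{P1}
Minimize $\J(u;\xi)$ over $\mathcal U_c$.
\end{problem}

\begin{problem}\label{P2}
Minimize $\J(u;\xi)$ over $\mathcal U_d$.
\end{problem}

The quadratic part of $\J(\cdot;\xi)$ is $\J(\cdot;0)$. Accordingly, we put
\begin{align*}
\mathcal S_+&=\{N\in\mathbb N:\ \J(u;0)\ge\lambda_N\|u\|^2\text{ on }\mathcal U_c\text{ for some }\lambda_N>0\},\\
\mathcal S_-&=\{N\in\mathbb N:\ \J(u;0)<0\text{ for some }u\in\mathcal U_c\}.
\end{align*}
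For $N\in\mathcal S_-$ the cost is not convex, and Problem \ref{P1} has value $-\infty$ for every $\xi$. For $N\in\mathcal S_+$ the cost is uniformly convex, and both problems have unique solutions. In that case the total loss is
\[
\Delta_N=\min_{\mathcal U_d}\J(\cdot;\xi)-\min_{\mathcal U_c}\J(\cdot;\xi).
\]
If $\mathcal S_+=\mathbb N$, asymptotically socially optimal decentralized controls exist exactly when $\Delta_N/N\to0$.

A set is \emph{recursively enumerable} (r.e.) if an algorithm lists its elements. We use the following theorem \cite{Mat}.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich]\label{DPRM}
From an algorithm listing a set $S\subset\mathbb N^j$ one can compute $k$ and a polynomial $p$ with integer coefficients such that $a\in S$ if and only if $p(a,z)=0$ for some $z\in\mathbb N_0^k$.
\end{theorem}

\section{Convexity}

\subsection{General teams}
For fixed $N$, stack the states and controls into vectors $\mathbf x$ and $u$. Then
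\begin{gather*}
d\mathbf x=(\mathbf A\mathbf x+\mathbf Bu)dt+\sum_i(\mathbf C_i\mathbf x+\mathbf D_iu)dW_i,\\
\J=\E\Big\{\int_0^1\big(\|\mathbf x\|_{\mathbf Q}^2+\|u\|_{\mathbf R}^2\big)dt+\|\mathbf x(1)\|_{\mathbf G}^2\Big\},
\end{gather*}
with rational matrices that can be computed from the team and $N$.

\begin{lemma}\label{spike}
Let $0<s_1\le1$ and $t_1=1-s_1$. Let $\boldsymbol\Upsilon=\boldsymbol\Upsilon^T$ and $\boldsymbol\Theta$ be continuous on $[0,s_1]$. Suppose that every $u\in\mathcal U_c$ vanishing before $t_1$ satisfies
\[
\J(u;0)=\E\int_{t_1}^1\|u-\boldsymbol\Theta\mathbf x\|^2_{\boldsymbol\Upsilon}\,dt.
\]
\begin{enumerate}
\item[(i)] If $\lambda\ge0$ and $\J(u;0)\ge\lambda\|u\|^2$ on $\mathcal U_c$, then $\boldsymbol\Upsilon(s_1)\ge\lambda I$.
\item[(ii)] If $s_1=1$ and $\boldsymbol\Upsilon>0$ on $[0,1]$, then $N\in\mathcal S_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
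For a unit vector $a$, use $u=\boldsymbol\Theta\mathbf x+a1_{[t_1,t_1+\varepsilon]}$ after $t_1$. Its cost is $\varepsilon\,a^T\boldsymbol\Upsilon(s_1)a+o(\varepsilon)$. On $[t_1,t_1+\varepsilon]$ we have $\E|\mathbf x|^2=O(\varepsilon)$, so $\|u\|^2\ge\varepsilon+o(\varepsilon)$. This proves (i). The standard estimate for the closed-loop equation bounds $\|u\|$ by a multiple of $\|u-\boldsymbol\Theta\mathbf x\|$, which proves (ii).
\end{proof}

\begin{proposition}\label{re}
The sets $\mathcal S_+$ and $\mathcal S_-$ of a team are disjoint and r.e. Algorithms listing them can be computed from the team.
\end{proposition}

\begin{proof}
Disjointness is clear. For a symmetric $C^1$ function $\mathbf P(s)$, put
\begin{gather*}
\mathbf L=\mathbf A^T\mathbf P+\mathbf P\mathbf A+\sum_i\mathbf C_i^T\mathbf P\mathbf C_i+\mathbf Q,\qquad
\mathbf S=\mathbf B^T\mathbf P+\sum_i\mathbf D_i^T\mathbf P\mathbf C_i,\\
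\boldsymbol\Upsilon=\mathbf R+\sum_i\mathbf D_i^T\mathbf P\mathbf D_i,\qquad
\mathbf H=\begin{pmatrix}\mathbf L-\mathbf P'&\mathbf S^T\\ \mathbf S&\boldsymbol\Upsilon\end{pmatrix}.
\end{gather*}
Call $\mathbf P$ a certificate if $\mathbf H>0$ on $[0,1]$ and $\mathbf P(0)<\mathbf G$. This is a strict form of the subsolutions of \cite{ACMZ,Du}. By It\^o's formula,
\[
\J(u;0)=\E\int_0^1\|(\mathbf x,u)\|_{\mathbf H}^2\,dt+\E\|\mathbf x(1)\|^2_{\mathbf G-\mathbf P(0)}.
\]
So the existence of a certificate implies $N\in\mathcal S_+$.

Conversely, let $\J(u;0)\ge\lambda\|u\|^2$ with $\lambda>0$. Then the equation
\[
\mathbf P'=\mathbf L-\mathbf S^T\boldsymbol\Upsilon^{-1}\mathbf S,\qquad \mathbf P(0)=\mathbf G,
\]
has a solution on $[0,1]$ with $\boldsymbol\Upsilon\ge\lambda I$. For one Brownian motion this is a theorem of \cite{SLY}, and we include an argument for several. Controls that are constant on $[1-\varepsilon,1]$ and zero before show that $\boldsymbol\Upsilon(0)\ge\lambda I$, so a local solution exists. As long as it exists with $\boldsymbol\Upsilon>0$, completion of squares and Lemma \ref{spike} give $\boldsymbol\Upsilon\ge\lambda I$. Moreover, $a^T\mathbf P(s)a$ is the least cost from the state $a$ at time $1-s$. The cost of $u$ from that state is at least $\lambda\|u\|^2-K|a|\,\|u\|-K|a|^2$, and the cost of $u=0$ is at most $K|a|^2$, with $K$ independent of $s$. Thus $\mathbf P$ stays bounded and extends to $[0,1]$.

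Uniform convexity survives when $\mathbf Q,\mathbf G$ are replaced by $\mathbf Q-\varepsilon I,\mathbf G-\varepsilon I$ with $\varepsilon>0$ small. The Riccati solution for these weights is a certificate for the original weights. By approximation in $C^1$, some polynomial with rational coefficients is a certificate. Such polynomials can be listed, and each can be tested by applying Sturm's theorem to leading principal minors. Hence $\mathcal S_+$ is r.e.

For $\mathcal S_-$, consider step controls on rational partitions whose values are rational polynomials in the Brownian motions at the partition points already reached. They can be listed, and they are dense in $\mathcal U_c$. Fix one, of degree at most $d$ with $d\ge1$. Give each component of $\mathbf x$ weight $d$, and each Brownian motion stopped at a partition point weight $1$. By It\^o's formula, the joint moments of weight at most $2d$ solve a closed linear system with piecewise constant rational coefficients. So the cost can be computed to any accuracy, and a negative cost is eventually detected. By continuity of the cost, $\mathcal S_-$ is r.e.
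\end{proof}

\subsection{Teams coupled through the diffusion}
Assume (A2) and $R=0$, and write $C_0=C$ and $C_1=C+\tilde F$. For $\theta\in[0,1]$, consider the $n\times n$ Riccati equation
\begin{equation}\label{Ric}
\left\{\begin{aligned}
&M'=A^TM+MA+Q+(1-\theta)S_0+\theta S_1,\qquad M(0)=G,\\
&S_j=C_j^TMC_j-\Theta_j^T\Upsilon\Theta_j,\qquad \Upsilon=D^TMD,\\
&\Upsilon\Theta_j=-D^TMC_j,\qquad j=0,1.
\end{aligned}\right.
\end{equation}
A solution consists of a symmetric $C^1$ function $M$ and continuous functions $\Theta_0,\Theta_1$. No sign is imposed on $\Upsilon$.

\begin{lemma}\label{square}
Let \eqref{Ric} with $\theta=1/N$ have a solution on $[0,s_1]$, where $s_1\le1$. Put $t_1=1-s_1$ and $\bar u_i=\Theta_0(x_i-x^{(N)})+\Theta_1x^{(N)}$. Then for every $u\in\mathcal U_c$,
\begin{equation}\label{id}
\begin{aligned}
\J(u;0)=\sum_i\E\Big\{&\int_0^{t_1}\|x_i\|_Q^2dt+\|x_i(t_1)\|^2_{M(s_1)}\\
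&+\int_{t_1}^1\|u_i-\bar u_i\|_\Upsilon^2dt\Big\}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The diffusion coefficient of $x_i$ is $q_i=C_0(x_i-x^{(N)})+C_1x^{(N)}+Du_i$. Since $\sum_i(x_i-x^{(N)})=0$,
\[
\sum_i\|q_i\|_M^2=\sum_i\|x_i-x^{(N)}\|^2_{S_0}+N\|x^{(N)}\|^2_{S_1}+\sum_i\|u_i-\bar u_i\|^2_\Upsilon .
\]
We have $x_i(t)=\int_0^te^{A(t-r)}q_i(r)\,dW_i(r)$. Hence $\E x_ix_j^T=0$ for $i\ne j$, even for centralized controls. It follows that $N\E\|x^{(N)}\|_S^2=\theta\sum_i\E\|x_i\|_S^2$ for every symmetric $S$. Therefore
\[
\sum_i\E\|q_i\|_M^2=\sum_i\E\big(\|x_i\|^2_{(1-\theta)S_0+\theta S_1}+\|u_i-\bar u_i\|_\Upsilon^2\big).
\]
Now apply It\^o's formula to $\sum_i\|x_i(t)\|^2_{M(1-t)}$ on $[t_1,1]$.
\end{proof}

\section{Embedding of polynomial systems}

We now show that \eqref{Ric} can follow any system of the following type.

\begin{definition}\label{poly}
A \emph{polynomial system} consists of polynomial vector fields $f_0,f_1,f_2$ on $\mathbb R^k$ and polynomials $g,h$, all with rational coefficients, and a point $y^0\in\mathbb Q^k$. For $L\in\mathbb N$ and $\theta\in[0,1]$, its \emph{run} is the maximal solution $y:[0,s^*)\to\mathbb R^k$ of
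\[
dy=f_0(y)\,ds+f_1(y)\,d\sigma+f_2(y)\,dw,\qquad y(0)=y^0,
\]
where $\sigma=s^L$ and $w=\theta s^L$. We require that the first three coordinates of every run be $s,\sigma,w$.
\end{definition}

The power $s^L$ keeps $\theta$ out of the first $L-1$ derivatives at $s=0$. When $\theta=1/N$, the population size is still available through $\sigma=Nw$.

\subsection{Reduction to a concave equation}
Fix a polynomial system, and let $\delta\ge1$ bound the degrees of $f_0,f_1,f_2,g,h$. Given $L$, put
\[
d=L(L+\delta),\qquad \rho=1+|y|^2,\qquad \ell=\rho^{-2d},\qquad v_\alpha=y^\alpha\ell^2\quad(|\alpha|\le6d),
\]
where $\alpha$ is a multi-index. The column $v=(v_\alpha)$ has $\nu\le(6d+1)^k$ entries.

\begin{lemma}\label{algebra}
\begin{enumerate}
\item[(i)] The functions $\ell,\ell^2,g\ell,h\ell$ are rational linear combinations of the $v_\alpha$.
\item[(ii)] Along a run, the values of $v,v',\dots,v^{(L-1)}$ at $s=0$ are rational and independent of $\theta$. If $s^*<\infty$, these functions tend to $0$ as $s\uparrow s^*$.
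\item[(iii)] There are an integer $K>0$ and rational matrices $H^\pm_{\alpha,j}>0$, independent of $\theta$, such that along every run
\begin{equation}\label{high}
\pm v_\alpha^{(L)}=K-(1-\theta)\frac{v^TH^\pm_{\alpha,0}v}{\ell}-\theta\,\frac{v^TH^\pm_{\alpha,1}v}{\ell}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\ell=\rho^{2d}\ell^2$ and $4d+\delta\le6d$.

Regard $\mathcal X=f_0+Ly_1^{L-1}f_1$ and $\mathcal Y=Lf_2$ as first-order differential operators. Along a run, $d/ds=\mathcal X+\theta s^{L-1}\mathcal Y$. Fix $\alpha$, let $\phi_0=v_\alpha$ and $\psi_0=0$, and for $0\le j<L$ let
\[
\phi_{j+1}=\mathcal X\phi_j,\qquad
\psi_{j+1}=y_1^j\,\mathcal Y\phi_j+(L-j)\psi_j+y_1\mathcal X\psi_j+y_3\mathcal Y\psi_j .
\]
Since $y_1=s$ and $\theta^2s^{2L-j-1}=\theta s^{L-j-1}y_3$, induction gives
\begin{equation}\label{jets}
v_\alpha^{(j)}=\phi_j(y)+\theta s^{L-j}\psi_j(y),\qquad0\le j\le L.
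\end{equation}

Let $\mathcal R(a,b)$ be the space of functions $p/\rho^a$ with $p\in\mathbb Q[y]$ and $\deg p\le2a-b$. It increases with $a$ and decreases with $b$. The vector fields in the recursion have degree at most $L+\delta$. By the quotient rule, each maps $\mathcal R(a,b)$ into $\mathcal R(a+1,b-L-\delta)$. As $v_\alpha\in\mathcal R(4d,2d)$ and $L\le d$, we obtain
\[
\phi_j,\psi_j\in\mathcal R(6d,d),\qquad0\le j\le L.
\]
These functions vanish at infinity, and $|y|\to\infty$ as $s\uparrow s^*<\infty$. With \eqref{jets}, this proves (ii).

Let $\mu=(y^\alpha)_{|\alpha|\le6d}$. By the multinomial theorem, $\rho^{6d}=\mu^TH_*\mu$ with $H_*$ diagonal and positive definite. Every $\phi\in\mathcal R(6d,0)$ equals $\ell^3p$ with $\deg p\le12d$, and $p=\mu^TH_p\mu$ for a symmetric rational $H_p$. Since $v=\ell^2\mu$ and $\ell^3\rho^{6d}=1$,
\[
K-\phi=\frac{v^T(KH_*-H_p)v}{\ell},
\]
and $KH_*-H_p>0$ for large $K$. Use one $K$ for all the functions $\pm\phi_L$ and $\pm(\phi_L+\psi_L)$. They give $H^\pm_{\alpha,0}$ and $H^\pm_{\alpha,1}$, respectively. Then \eqref{high} is \eqref{jets} with $j=L$.
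\end{proof}

\subsection{Copying by Lyapunov equations}
The next lemma produces $2^r$ copies of a signal at the price of $4r$ integrations.

\begin{lemma}\label{copy}
Let $\nu,r\in\mathbb N$. To every smooth $\mathbb R^\nu$-valued function $v$, with $V=\diag(v)$, one can associate symmetric matrix functions $M_0,\dots,M_{2r}$ with the following properties.
\begin{enumerate}
\item[(i)] $M_0=\diag(V^{(4r)},-V^{(4r)})$. Each entry of each $M_l$ is $0$ or $\pm v_\alpha^{(j)}$ with $j\le4r$, in a pattern independent of $v$.
\item[(ii)] There are rational matrices $A_l,E_l$, independent of $v$, such that
\[
M_l'=A_l^TM_l+M_lA_l+E_l^TM_{l-1}E_l,\qquad1\le l\le2r.
\]
\item[(iii)] For any symmetric rational $q\times q$ matrices $P_\alpha$ with $q\le2^r$, there is a rational $\Xi$, independent of $v$, such that $\Xi^TM_{2r}\Xi=\sum_\alpha v_\alpha P_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
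For a rectangular matrix $X$, write $X^\sharp=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. For matrices $a,b$ of suitable sizes and $E=\diag(a^T,b)$,
\begin{equation}\label{sharp}
(aX+Xb)^\sharp=E^TX^\sharp+X^\sharp E,\qquad(aXb)^\sharp=E^TX^\sharp E.
\end{equation}
Let $V_j=I_{2^j}\otimes V^{(4r-4j)}$ for $0\le j\le r$. For $1\le j\le r$, put $U=I_{2^{j-1}}\otimes V^{(4r-4j)}$, so that $U^{(4)}=V_{j-1}$ and $\diag(U,U)=V_j$. Define
\[
Y_j=\begin{pmatrix}U'\\U''\\U'''\end{pmatrix},\qquad
Z_j=\begin{pmatrix}U&0\\0&U\\U''&U'\end{pmatrix},\qquad
M_{2j-1}=Y_j^\sharp,\qquad M_{2j}=Z_j^\sharp .
\]
Then (i) holds, and direct multiplication gives
\begin{align*}
Y_j'&=\begin{pmatrix}0&I&0\\0&0&I\\0&0&0\end{pmatrix}Y_j+\begin{pmatrix}0\\0\\I\end{pmatrix}V_{j-1},\\
Z_j'&=\begin{pmatrix}0&-I&0\\0&0&I\\0&0&0\end{pmatrix}Z_j+Z_j\begin{pmatrix}0&I\\0&0\end{pmatrix}
+\begin{pmatrix}I&0&0\\0&-I&0\\0&0&I\end{pmatrix}Y_j\begin{pmatrix}I&0\end{pmatrix}.
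\end{align*}
For $j\ge1$, $V_j^\sharp$ is a principal submatrix of $M_{2j}$. Also $V_0^\sharp=E^TM_0E$ with $E=\left(\begin{smallmatrix}I&I/2\\I&-I/2\end{smallmatrix}\right)$. So (ii) follows from \eqref{sharp}.

After a permutation of indices, $V_r^\sharp$ contains $\bigoplus_\alpha(v_\alpha I_q)^\sharp$ as a principal submatrix. The identity
\[
\begin{pmatrix}I\\P_\alpha/2\end{pmatrix}^T(v_\alpha I_q)^\sharp\begin{pmatrix}I\\P_\alpha/2\end{pmatrix}=v_\alpha P_\alpha
\]
now gives (iii).
\end{proof}

\subsection{The embedding}
The number of copies needed in \eqref{high} grows polynomially with $L$, while the number supplied by Lemma \ref{copy} grows exponentially. This allows us to close the loop.

\begin{theorem}\label{embed}
From a polynomial system one can compute $L$, rational matrices $A,C_0,C_1,D,G$ and $Q\ge0$, and a rational vector $c$, with the following property. For every $\theta\in[0,1]$, equation \eqref{Ric} has a solution on the interval $[0,s^*)$ of the run such that:
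\begin{enumerate}
\item[(i)] $\Upsilon=\diag(\ell H,\ h\ell,\ \ell^2)$ for a constant matrix $H>0$;
\item[(ii)] if $s^*<\infty$, then $M(s)\to0$ as $s\uparrow s^*$;
\item[(iii)] the last rows of $\Theta_0$ and $\Theta_1$ vanish, and
\[
c^TMc=0,\qquad c^TMC_0=c^TMC_1=0,\qquad c^TMD=(0,\dots,0,g\ell).
\]
\end{enumerate}
Here $g,h$ and $\ell=\rho^{-2d}$ are evaluated along the run.
\end{theorem}

\begin{proof}
Take $L=4r+1$, with $r$ so large that $11(6d+1)^{2k}\le2^r$. This is possible because $d=L(L+\delta)$ is a polynomial in $r$. Let $v$ be as in Lemma \ref{algebra}, and let $M_0,\dots,M_{2r}$ be the matrices which Lemma \ref{copy} associates with $v(y(s))$.

Put $\mathcal V=I_{2\nu}\otimes v$. For $j=0,1$, let $\mathcal H_j$ be block diagonal, with the blocks $H^+_{\alpha,j}$ followed by the blocks $H^-_{\alpha,j}$. Then \eqref{high} reads
\begin{equation}\label{level0}
M_0'=KI-(1-\theta)\,\ell^{-1}\mathcal V^T\mathcal H_0\mathcal V-\theta\,\ell^{-1}\mathcal V^T\mathcal H_1\mathcal V .
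\end{equation}
Define
\[
\Upsilon=\diag(\ell\mathcal H_0^{-1},\ \ell\mathcal H_1^{-1},\ h\ell,\ \ell^2),\qquad
\mathcal N=\begin{pmatrix}\mathcal V&0&0\\0&\mathcal V&0\\0&0&0\\0&0&g\ell\end{pmatrix}.
\]
By Lemma \ref{algebra}(i), their entries are rational linear forms in $v$. The matrix on the right below has size $4\nu^2+4\nu+3\le2^r$. Lemma \ref{copy}(iii) therefore gives a constant rational matrix $\Xi=(\bar C_0,\bar C_1,\bar c,\bar D)$ with
\begin{equation}\label{read}
\Xi^TM_{2r}\Xi=\begin{pmatrix}0&\mathcal N^T\\ \mathcal N&\Upsilon\end{pmatrix}.
\end{equation}
The four parts of $\Xi$ have $2\nu$, $2\nu$, $1$ and $4\nu^2+2$ columns.

Number the blocks $0,\dots,2r$, and set
\begin{gather*}
M=\diag(M_0,\dots,M_{2r}),\qquad G=M(0),\\
A=\diag(0,A_1,\dots,A_{2r}),\qquad Q=\diag(KI,0,\dots,0).
\end{gather*}
By Lemmas \ref{algebra}(ii) and \ref{copy}(i), $G$ is rational and independent of $\theta$, and (ii) holds. Let $C_j$ have the block $E_l$ in position $(l-1,l)$ for $1\le l\le2r$, the block $\bar C_j$ in position $(2r,0)$, and zeros elsewhere. Let $D$ and $c$ have last blocks $\bar D$ and $\bar c$, and zeros elsewhere.

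Different block columns of $C_j$ occupy different block rows. Hence \eqref{read} gives
\[
C_j^TMC_j=\diag\big(0,\ E_1^TM_0E_1,\dots,E_{2r}^TM_{2r-1}E_{2r}\big),\qquad D^TMD=\Upsilon,
\]
as well as the identities for $c$ in (iii). The matrices $D^TMC_0$ and $D^TMC_1$ vanish outside block column $0$. There they equal the first and the second block column of $\mathcal N$. So let $\Theta_0,\Theta_1$ vanish outside block column $0$, and let them be equal there to
\[
-\frac1\ell\begin{pmatrix}\mathcal H_0\mathcal V\\0\\0\\0\end{pmatrix}
\quad\text{and}\quad
-\frac1\ell\begin{pmatrix}0\\ \mathcal H_1\mathcal V\\0\\0\end{pmatrix}.
\]
Then $\Upsilon\Theta_j=-D^TMC_j$ and $\Theta_j^T\Upsilon\Theta_j=\diag(\ell^{-1}\mathcal V^T\mathcal H_j\mathcal V,0,\dots,0)$. All terms of the differential equation in \eqref{Ric} are block diagonal. Block $0$ is \eqref{level0}, and the other blocks are the equations of Lemma \ref{copy}(ii). Every choice above is effective.
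\end{proof}

The \emph{associated team} of a polynomial system is given by these matrices, with $C=C_0$, $\tilde F=C_1-C_0$, $R=0$, $\xi=0$ and (A2).

\begin{proposition}\label{three}
Consider the associated team and the run with $\theta=1/N$.
\begin{enumerate}
\item[(i)] If $s^*>1$ and $h>0$ on $[0,1]$, then $N\in\mathcal S_+$.
\item[(ii)] If $s^*\le1$ and $h>0$ on $[0,s^*)$, then $N\notin\mathcal S_+\cup\mathcal S_-$.
\item[(iii)] If $h<0$ at some $s_1$ with $0<s_1<\min(s^*,1)$, then $N\in\mathcal S_-$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{id}, Lemma \ref{spike} applies with $\boldsymbol\Upsilon=I_N\otimes\Upsilon$ for every $s_1\in(0,1]$ with $s_1<s^*$. This gives (i) and (iii). In case (ii), $\Upsilon(s_1)\to0$ as $s_1\uparrow s^*$, so $N\notin\mathcal S_+$. Since $Q\ge0$ and $\Upsilon>0$, \eqref{id} also gives
\[
\J(u;0)\ge\sum_i\E\|x_i(1-s_1)\|^2_{M(s_1)}.
\]
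For fixed $u$ the second moments of the states are bounded. So the right side tends to $0$ as $s_1\uparrow s^*$, and $N\notin\mathcal S_-$.
\end{proof}

\section{Design of teams with prescribed convexity}

\subsection{Auxiliary system}
We construct a run which searches for a solution of $p(N,z)=0$. Its clock $\tau$ reaches infinity in finite time unless a solution slows it down.

Let $p\in\mathbb Z[N,z_1,\dots,z_k]$. By bounding the gradient of $p$, compute $\kappa\in\mathbb N$ such that $\Lambda(N,z)=\kappa(N^2+|z|^2)^\kappa$ satisfies
\begin{equation}\label{lip}
|p(N,z)-p(N,\tilde z)|^2\le\Lambda(N,z)\,|z-\tilde z|^2
\end{equation}
whenever $N\ge1$ and $\max_j|z_j-\tilde z_j|\le\frac12$. For $\tau\ge0$, put
\[
\zeta_0=4\sin\tau,\qquad\zeta_j=\tau\sin(\tau^{2j+1}),\qquad z_j=\zeta_j^2\qquad(1\le j\le k),
\]
and
\begin{align*}
\Psi_p(N,\tau)={}&2p(N,z)^2+(\zeta_0-3)^2-1\\
&+4\Lambda(N,z)\sum_{j=1}^k\big(\sin^2(\zeta_0z_j)+z_j^2\sin^2\zeta_0\big).
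\end{align*}

\begin{lemma}\label{rich}
Let $N\in\mathbb N$.
\begin{enumerate}
\item[(i)] If $\Psi_p(N,\tau)<0$, then $|z(\tau)-z^*|\le1/N$ for some zero $z^*\in\mathbb N_0^k$ of $p(N,\cdot)$.
\item[(ii)] If $p(N,\cdot)$ has a zero in $\mathbb N_0^k$, there are arbitrarily large $a$ such that $\Psi_p(N,\cdot)\le-\frac12$ on a subinterval of $[a,a+1]$ of length $a^{-2k-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

Take two polynomials $p,\tilde p$ in the same variables, and an integer $\gamma$ larger than the degrees of $\Psi_p$ and $\Psi_{\tilde p}$ in $N$. With $w=s^L/N$, consider
\begin{equation}\label{clock}
\left\{\begin{aligned}
&\tau'=2\exp\big(\tau+\tau^2w^\gamma\Psi_p(N,\tau)\big),\qquad\tau(0)=0,\\
&h=1+\tau w^\gamma\Psi_{\tilde p}(N,\tau),\qquad g=\zeta_1\big(1-\exp(-\tau^2w)\big).
\end{aligned}\right.
\end{equation}
This is the run, for $\theta=1/N$, of a polynomial system which depends on neither $N$ nor $L$. To see this, first eliminate $N$ by $w^\gamma N^j=w^{\gamma-j}\sigma^j$. Then take as coordinates, in this order:
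\begin{itemize}
\item $s,\sigma,w,\tau$;
\item the sines and cosines of $\tau$, $\tau^{2j+1}$, $\zeta_0$ and $\zeta_0z_j$, for $1\le j\le k$;
\item the two exponentials in \eqref{clock}.
\end{itemize}
Each argument of a sine, cosine or exponential is an integer polynomial in earlier coordinates, and vanishes at $s=0$. Also $\tau'$ is twice a coordinate. The chain rule thus gives a system as in Definition \ref{poly}, with initial values $0$ and $1$. Its time $s^*$ is the explosion time of the increasing function $\tau$.

\begin{lemma}\label{explode}
Let $L,N\in\mathbb N$. If $p(N,\cdot)$ has a zero in $\mathbb N_0^k$, then $s^*=\infty$. Otherwise $s^*\le\frac12$, and $\tau\to\infty$ as $s\uparrow s^*$.
\end{lemma}

\begin{proof}
If there is no zero, then $\Psi_p\ge0$ by Lemma \ref{rich}(i), so $\tau'\ge2e^\tau$. This proves the second claim. Suppose that there is a zero and that $s^*<\infty$. Then $\tau$ crosses all the intervals of Lemma \ref{rich}(ii). Once $\tau\ge1$, we have $w\ge w_0$ for some $w_0>0$. So a crossing takes time at least
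\[
\tfrac12a^{-2k-2}\exp\big(-a-1+\tfrac12w_0^\gamma a^2\big).
\]
This tends to infinity with $a$, a contradiction.
\end{proof}

\subsection{Classification}

\begin{theorem}\label{main1}
Two sets $S_+,S_-\subset\mathbb N$ are the sets $\mathcal S_+,\mathcal S_-$ of a team satisfying {\rm(A1)} if and only if they are disjoint and recursively enumerable. The team can be chosen to satisfy {\rm(A2)}, and it can be computed from algorithms listing $S_+$ and $S_-$.
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{re}. For sufficiency, let $p$ and $\tilde p$ represent $S_+$ and $S_-$ as in Theorem \ref{DPRM}. Adding unused variables, we may assume that they have the same number of unknowns. Take the team associated with \eqref{clock}.

If $N\notin S_-$, then $h\ge1$ by Lemma \ref{rich}(i). By Lemma \ref{explode} and Proposition \ref{three}, we get $N\in\mathcal S_+$ if $N\in S_+$, and $N\notin\mathcal S_+\cup\mathcal S_-$ otherwise.

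If $N\in S_-$, then $N\notin S_+$. So $s^*\le\frac12$, and $\tau$ takes every positive value. Again $w\ge w_0>0$ once $\tau\ge1$. On the intervals which Lemma \ref{rich}(ii) gives for $\tilde p$, we have $h\le1-\frac12aw_0^\gamma$. This is negative for large $a$, so $N\in\mathcal S_-$ by Proposition \ref{three}(iii).
\end{proof}

These teams have $R=0$ and $Q\ge0$. The singular control weight is not essential. In particular, the theorem also applies when positive state weights have to offset a negative control weight, which is the case raised in \cite[Remark 3.6]{QHX}.

\begin{proposition}\label{normal}
Theorem \ref{main1} remains true if the teams are required to satisfy either of the following:
\begin{enumerate}
\item[(i)] $R=I$ and $Q\ge0$;
\item[(ii)] $Q>0$, $G>0$ and $R<0$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix B.
\end{proof}

\begin{corollary}\label{cor1}
Each of the following properties of a team is undecidable, and is complete for the stated level of the arithmetical hierarchy:
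\begin{enumerate}
\item[(i)] $\J$ is convex for all $N$: $\Pi_1$;
\item[(ii)] $\J$ is convex for all large $N$: $\Sigma_2$;
\item[(iii)] $\J$ is uniformly convex for each $N$: $\Pi_2$;
\item[(iv)] $\J$ is uniformly convex for each large $N$: $\Sigma_3$.
\end{enumerate}
The same holds within each class of Proposition \ref{normal}.
\end{corollary}

\begin{proof}
Given an algorithm listing $S\subset\mathbb N$, the properties that $S$ is empty, finite, equal to $\mathbb N$, or cofinite are complete for $\Pi_1,\Sigma_2,\Pi_2,\Sigma_3$, respectively \cite[Chapter IV]{So}. Proposition \ref{re} reduces (i)--(iv) to these properties. Theorem \ref{main1} and Proposition \ref{normal}, applied to $(\emptyset,S)$ and $(S,\emptyset)$, give the opposite reductions.
\end{proof}

\section{Asymptotic social optimality}

We turn to teams for which Problems \ref{P1} and \ref{P2} are uniquely solvable for every $N$. We add a reward for tracking $W^{(N)}=\frac1N\sum_iW_i$. The run determines the size of the reward, and decentralized agents can collect at most the fraction $1/N$ of it.

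\subsection{Preliminary estimates}
Start with an associated team and the vector $c$ of Theorem \ref{embed}. Give each agent two more scalar states $\beta_i,\eta_i$ with zero weights, and let
\begin{equation}\label{ext}
\left\{\begin{aligned}
&dx_i=Ax_i\,dt+(Cx_i+Du_i+\tilde Fx^{(N)}+c\beta^{(N)})dW_i,\\
&d\beta_i=\eta_i\,dW_i,\qquad d\eta_i=0,\qquad(x_i,\beta_i,\eta_i)(0)=\xi=(0,0,1).
\end{aligned}\right.
\end{equation}
This \emph{extended team} satisfies (A1) and (A2). From the zero initial state the new components stay at zero, so $\mathcal S_+$ and $\mathcal S_-$ are unchanged.

\begin{lemma}\label{values}
Suppose that the run with $\theta=1/N$ has $s^*>1$ and $h>0$ on $[0,1]$. Put $I_N=\int_0^1(1-s)\,g(y(s))^2ds$. Then the extended team satisfies
\[
\min_{\mathcal U_c}\J(\cdot;\xi)=-I_N,\qquad-\frac{I_N}N\le\min_{\mathcal U_d}\J(\cdot;\xi)\le K_0,
\]
where $K_0$ does not depend on $N$.
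\end{lemma}

\begin{proof}
Here $\beta^{(N)}=W^{(N)}$, and still $\E x_ix_j^T=0$ for $i\ne j$. Write $u_i=(\hat u_i,u_i^m)$, where $u_i^m$ is the last component. Similarly write $\bar u_i=(\tilde u_i,0)$ and $\Upsilon=\diag(\hat\Upsilon,\ell^2)$. By Theorem \ref{embed}(iii),
\[
\|q_i+cW^{(N)}\|_M^2=\|q_i\|_M^2+2g\ell\,W^{(N)}u_i^m.
\]
The proof of Lemma \ref{square} with $s_1=1$, together with $N\E W^{(N)}(t)^2=t$, gives
\[
\J(u;\xi)=-I_N+\sum_i\E\int_0^1\Big(\|\hat u_i-\tilde u_i\|^2_{\hat\Upsilon}+\big(\ell u_i^m+gW^{(N)}\big)^2\Big)dt.
\]
Both terms under the integral are nonnegative. A centralized linear feedback with bounded coefficients makes both vanish, which proves the first claim.

If $u\in\mathcal U_d$, then $u_i^m$ is independent of $(W_j)_{j\ne i}$. Since $g$ and $\ell$ are deterministic,
\[
\E\big(\ell u_i^m+gW^{(N)}\big)^2\ge g^2\,\frac{N-1}{N^2}\,t .
\]
Summing and integrating gives $\J(u;\xi)\ge-I_N/N$.

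Finally take $u=0$, and let $\Sigma(t)=\sum_i\E|x_i(t)|^2$. As $N|x^{(N)}|^2\le\sum_i|x_i|^2$, It\^o's formula gives $d\Sigma/dt\le K_1(\Sigma+t)$ with $K_1$ independent of $N$. Since $\Sigma(0)=0$, Gronwall's inequality bounds $\J(0;\xi)$ independently of $N$.
\end{proof}

\begin{lemma}\label{occupation}
Let $(b_N)$ be a sequence of positive integers. Suppose that for every $N$ the polynomial $p(N,\cdot)$ has a zero in $\mathbb N_0^k$, and that all such zeros satisfy $z_1=8b_N$ and $z_2=N^2$. Then, for each fixed $L$, the system \eqref{clock} satisfies $I_N/b_N\to1$.
\end{lemma}

\begin{proof}
By Lemma \ref{explode}, $s^*=\infty$. Let $\mathcal T_N=\{s\in[0,1]:\Psi_p(N,\tau(s))<0\}$. On its complement in $[0,1]$ we have $ds\le\frac12e^{-\tau}d\tau$. Also $|g|\le\tau^3w\le\tau^3/N$ on $[0,1]$. Therefore
\begin{equation}\label{off}
|\mathcal T_N|\ge\frac12,\qquad
\int_{[0,1]\setminus\mathcal T_N}g^2ds\le\frac1{2N^2}\int_0^\infty\tau^6e^{-\tau}d\tau=\frac{360}{N^2}.
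\end{equation}
On $\mathcal T_N$, Lemma \ref{rich}(i) gives
\begin{equation}\label{on}
|\zeta_1^2-8b_N|\le1/N,\qquad\tau^2\ge\zeta_2^2\ge N^2-1.
\end{equation}

Fix $\tau_0>0$. By the choice of $\gamma$, we have $w^\gamma\Psi_p=O(1/N)$ uniformly for $s\le1$ and $\tau\le\tau_0$. So $\tau$ cannot reach $\tau_0$ before the time $\frac12(1-e^{-\tau_0})-o(1)$. By \eqref{on}, and since $\tau_0$ is arbitrary, $\inf\mathcal T_N\ge\frac12-o(1)$. With \eqref{off}, this shows that the indicator of $\mathcal T_N$ converges in $L^1$ to that of $[\frac12,1]$.

It also shows that $\tau^2w\ge(N^2-1)s^L/N\to\infty$ uniformly on $\mathcal T_N$. Hence $g^2=8b_N(1+o(1))$ uniformly there. The claim follows from \eqref{off} and $\int_{1/2}^1(1-s)\,ds=\frac18$.
\end{proof}

\subsection{Prescribed optimality loss}

\begin{theorem}\label{main2}
Let $(b_N)$ be a computable sequence of positive integers. From an algorithm for it one can compute a team satisfying {\rm(A1)} and {\rm(A2)} whose social cost is uniformly convex for each $N$, and for which, as $N\to\infty$,
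\begin{gather*}
\min_{\mathcal U_c}\J(\cdot;\xi)=-(1+o(1))\,b_N,\\
(1+o(1))\,b_N\le\Delta_N\le(1+o(1))\,b_N+O(1).
\end{gather*}
\end{theorem}

\begin{proof}
The set of triples $(N,8b_N,N^2)$ is r.e. By Theorem \ref{DPRM}, there is a polynomial $p$ such that $(N,z_1,z_2)\in\mathbb N^3$ is one of these triples exactly when $p(N,z_1,\dots,z_k)=0$ for some $z_3,\dots,z_k\in\mathbb N_0$. Replace $p$ by $p^2+(z_1z_2-1-z_{k+1})^2$ to exclude zeros with $z_1z_2=0$. Then $p$ satisfies the hypotheses of Lemma \ref{occupation}.

Take \eqref{clock} with this $p$ and with $\tilde p=1$. For every $N$ we have $s^*=\infty$ and $h\ge1$. So the extended team has $\mathcal S_+=\mathbb N$ by Proposition \ref{three}. Lemma \ref{values} gives the centralized value $-I_N$ and the bounds
\[
(1-1/N)\,I_N\le\Delta_N\le I_N+K_0 .
\]
Lemma \ref{occupation} completes the proof.
\end{proof}

\begin{corollary}\label{cor2}
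Consider teams satisfying {\rm(A1)}, {\rm(A2)} and $\mathcal S_+=\mathbb N$.
\begin{enumerate}
\item[(i)] No algorithm distinguishes those with $\Delta_N=O(1)$ from those with $\Delta_N/N\to1$.
\item[(ii)] For one such team $\Delta_N/N\to0$, but there is no computable function $N_0$ such that $\Delta_N/N<1/j$ for all $j\in\mathbb N$ and $N\ge N_0(j)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Given a Turing machine, let $b_N=N$ if it halts within $N$ steps, and $b_N=1$ otherwise. By Theorem \ref{main2}, such an algorithm would solve the halting problem.

(ii) Let $\chi:\mathbb N\to\mathbb N$ be computable and injective with undecidable range, and put $b_N=\lceil N/\chi(N)\rceil$. Since $\chi(N)\to\infty$, we have $\Delta_N/N\to0$. There is also $N_1$ such that $\Delta_N/N\ge1/(2\chi(N))$ for $N\ge N_1$. If $N_0$ existed, then $\chi(N)>j$ for all $N\ge\max(N_0(2j),N_1)$. A finite search would then decide whether $j$ is in the range of $\chi$.
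\end{proof}

\begin{remark}\label{limit}
For $\theta=0$, equation \eqref{Ric} is the Riccati equation of the limiting auxiliary problem of \cite[Section 5]{QHX}. In that case $w=0$, and the polynomial system of \eqref{clock} has $\tau'=2e^\tau$ and $h=1$. By Theorem \ref{embed}, $\Upsilon$ is positive on $[0,\frac12)$ and tends to $0$ at $\frac12$. Solutions are unique while $\Upsilon>0$, so the limiting equation has no solution with $\Upsilon>0$ on $[0,1]$. The two extra states in \eqref{ext} only add zero blocks to this equation.

Our examples are therefore consistent with results that start from a regular limiting equation, such as \cite{HY}. They show that uniform convexity for each $N$ separately does not imply this regularity. The convexity assumption in \cite[Lemma 5.1]{QHX} has to be understood in a stronger sense.
\end{remark}

\section{Examples}

Theorems \ref{main1} and \ref{main2} give teams with each of the following properties.
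\begin{enumerate}
\item There is a unique social optimum when $N$ is prime, and the social cost is unbounded below for every other $N$.
\item The social cost is convex for every $N$, but no algorithm decides for which $N$ it is uniformly convex. Take $S_-=\emptyset$ and an undecidable r.e.\ set $S_+$.
\item For a given rational $\alpha>0$, the cost is uniformly convex for each $N$ and $\Delta_N\sim N^\alpha$. The loss per agent can thus decay more slowly than $N^{-1/2}$, tend to $1$, or diverge.
\item The cost is uniformly convex for each $N$, and the loss per agent tends to $0$ along even $N$ and to $1$ along odd $N$.
\end{enumerate}

\section{Conclusion}

For indefinite LQG teams with constant rational coefficients, disjointness and recursive enumerability are the only restrictions on the uniformly convex and the nonconvex population sizes. When each population size is uniformly convex, the loss of decentralization can follow any computable sequence of positive integers, up to a factor $1+o(1)$ and a bounded term. This is not caused by the growing dimension, since the examples reduce to the single $n\times n$ equation \eqref{Ric}. The construction uses indefinite weights, controlled diffusion and large $n$. It does not decide what can happen for semidefinite weights, for $D=0$, or in small dimension.

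\appendix

\section{Proof of Lemma \ref{rich}}

(i) Write $\Sigma$ for the sum over $j$ in the definition of $\Psi_p$. If $\Psi_p<0$, then $|\zeta_0-3|<1$. Hence $|\zeta_0-\pi|<\pi/2$, and so $|\zeta_0-\pi|\le2|\sin\zeta_0|$. Let $z^*\in\mathbb N_0^k$ be an integer vector nearest to $z$. Then
\[
|z_j-z_j^*|\le\tfrac12|\sin(\pi z_j)|\le\tfrac12|\sin(\zeta_0z_j)|+z_j|\sin\zeta_0|,
\]
so $|z-z^*|^2\le2\Sigma$. By \eqref{lip},
\[
p(N,z^*)^2\le2p(N,z)^2+4\Lambda\Sigma\le\Psi_p+1<1.
\]
The integer $p(N,z^*)$ is therefore zero. Moreover, $|z-z^*|^2\le2\Sigma<1/(2\Lambda)\le N^{-2}$.

(ii) Let $z^*\in\mathbb N_0^k$ be a zero, and put $\zeta^*=(\pi,\sqrt{z_1^*},\dots,\sqrt{z_k^*})$. The expression defining $\Psi_p$ is a continuous function of $(\zeta_0,\dots,\zeta_k)$. At $\zeta^*$ it equals $(\pi-3)^2-1<-\frac12$.

Choose a large $a$ with $4\sin a=\pi$, and put $a_0=a$. Suppose that $a_{j-1}\ge a$ has been chosen. On $[a_{j-1},a_{j-1}+2\pi a^{-2j}]$ the phase $\tau^{2j+1}$ increases by at least $2\pi$, so $\zeta_j$ takes every value in $[-a,a]$ there. Choose $a_j$ in this interval with $\zeta_j(a_j)=\zeta_j^*$.

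For large $a$, the interval $[a_k,a_k+a^{-2k-2}]$ lies in $[a,a+1]$. For $\tau$ in it and $0\le j\le k$, we have $0\le\tau-a_j=O(a^{-2j-2})$. Also $d\zeta_j/d\tau=O(a^{2j+1})$ on $[a,a+1]$. Thus $\zeta_j(\tau)=\zeta_j^*+O(1/a)$ for every $j$, and the claim follows by continuity. \qed

\section{Proof of Proposition \ref{normal}}

Start with the team from the proof of Theorem \ref{main1}. All initial states are zero. Each step below preserves (A1), (A2), $\mathcal S_+$ and $\mathcal S_-$.

(i) Add states $d\hat x_i=u_i\,dW_i$ with terminal weight $-I$, and set $R=I$. By the It\^o isometry the cost is unchanged.

(ii) Since $D^TGD=\Upsilon(0)>0$, the matrix $D$ is injective. Put $K_j=-(D^TD)^{-1}D^TC_j$. The substitution
\[
u_i=\tilde u_i+K_0(x_i-x^{(N)})+K_1x^{(N)}
\]
is a bounded linear bijection of $\mathcal U_c$ with bounded inverse. It replaces $C_j$ by $C_j+DK_j$, and it does not change the weights because $R=0$. So we may assume $D^TC_0=D^TC_1=0$.

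Next add the states
\[
d\hat x_i=x_i\,dW_i,\qquad d\check x_i=\big(C_1(x_i-x^{(N)})+C_0x^{(N)}\big)dW_i,
\]
and replace the running cost by the terminal cost $\|\hat x_i(1)\|_Q^2$, which has the same expectation. We keep the same letters for the enlarged team. It has $Q=0$, $R=0$, an injective $D$, and
\[
D^TC_0=D^TC_1=0,\qquad C_0^TC_0=C_1^TC_1 .
\]

Replacing $A$ by $A-\kappa_1I$ corresponds to multiplying states and controls by $e^{-\kappa_1t}$. This multiplies the cost by $e^{-2\kappa_1}$. With a large integer $\kappa_1$, we may thus assume that $Q_1=-(A+A^T+C_0^TC_0)>0$. It\^o's formula now gives, for every $u$,
\[
\sum_i\E\Big\{|x_i(1)|^2+\int_0^1\big(\|x_i\|^2_{Q_1}-|Du_i|^2\big)dt\Big\}=0.
\]
Add $\kappa_2$ times this identity to the cost. The state, control and terminal weights become $\kappa_2Q_1$, $-\kappa_2D^TD$ and $G+\kappa_2I$. For a large integer $\kappa_2$ they have the required signs. \qed

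\end{document}
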